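# Two variables at a time: joint continuous and discrete optimization without a submodular loss

Claude

*Autonomous unpublished manuscript*

Abstract— **Bunton and Tabuada showed that a convex submodular loss plus a monotone submodular support penalty can be minimized over the nonnegative orthant in polynomial time. We remove the sign restriction and enlarge both classes of functions. The loss may be any sum of convex terms, each of which either depends on two variables or is submodular after its own change of signs. The penalty may be any monotone submodular function of the positive and negative parts of the variables, with no convexity or continuity. A deterministic polynomial time algorithm finds a point whose cost is at most the loss plus twice the penalty of every other point, up to an exponentially small error. The factor two is optimal, and no constant factor is possible for convex terms of three variables unless P = NP.**

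## I. Introduction

Many estimation and design problems ask both which variables to use and what values to give them. Bunton and Tabuada [1] model such problems as

$$\underset{x}{\text{minimize}}\ f(x)+g(\eta(x)),\tag{1}$$

where $f$ is a continuous loss, $\eta$ maps $x$ into a second lattice, and $g$ is a monotone submodular penalty. Using a theorem of Topkis [2], they reduce (1) to submodular minimization when $f$ is submodular. Their polynomial time result [1, Corollary 4.1] requires that $f$ be convex and submodular, that $x\ge0$, and that $\eta(x)$ be the support of $x$.

Several related results are known. Atamtürk and Gómez [3] treat quadratics given by M-matrices. Han, Gómez and Pang [4] allow free signs when $f$ is submodular and the support penalty is additive. The journal version [5] of [1] covers further finite lattices and lifts some non-submodular quadratics, with a guarantee that depends on the instance. Other guarantees for non-submodular losses depend on conditioning [6], or require a quadratic loss on a structured graph [7]. For integer variables with two variables per constraint, Hochbaum, Megiddo, Naor and Tamir [8] and Hochbaum [9] give 2-approximations whose running time grows with the range of the variables.

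In this paper we relax all three requirements of [1] at once. The loss may contain *arbitrary* convex functions of two variables, on any graph. The variables may take either sign, and $\eta$ may be any map allowed in [1], into any lattice. Theorem 4.5 finds $\hat x$ with

$$f(\hat x)+g(\eta(|\hat x|))\le f(x)+2g(\eta(|x|))+\delta\quad\text{for all }x$$

in a given box, where $g$ is normalized by $g(\eta(0))=0$. The running time is polynomial in the dimension, the number of terms and $\log(L/\delta)$, where $L$ bounds the values and the Lipschitz constants of the loss terms.

This guarantee is approximate, and on the instances covered by [1] and [4] their exact methods remain preferable. The loss of exactness is forced: dropping only the constraint $x\ge0$ from [1, Corollary 4.1] already rules out every factor below two (Theorem 5.1). If we keep that constraint and a submodular loss, we obtain the factor $1+\beta$ for every $\eta$ and every $\beta>0$ (Corollary 4.6).

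We borrow the doubling of variables from [8], the relaxation to distributions from Bach [10], and multiplicative weights [11]. Doubling applies directly to terms that are submodular after a change of signs, which include all quadratics of two variables. A general convex function of two variables is not a sum of convex terms of this kind (Section V-A). The new ingredients are a Jensen-type inequality for all convex functions in the plane, and an algorithm that exploits it without enumerating a fine grid.

Section II states the problem. Section III proves the rounding inequalities, and Section IV gives the algorithm. Section V contains examples and lower bounds, and Section VI concludes.

## II. Problem setup and basic definitions

We order vectors coordinatewise and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $\Psi$ is *submodular* if $\Psi(v\vee v')+\Psi(v\wedge v')\le\Psi(v)+\Psi(v')$, and *monotone* if it is nondecreasing.

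Let $B\subseteq[-1,1]^n$ be a rational box containing the origin; larger boxes can be rescaled. Let $\Sigma=\{\pm1,\dots,\pm n\}$. For $x\in\mathbb R^n$ put $x_{-i}=-x_i$ and $x^\sharp=(x_\sigma)_{\sigma\in\Sigma}$. The *doubled lattice* $B^\sharp$ is the smallest box in $\mathbb R^\Sigma$ that contains $x^\sharp$ for all $x\in B$. It maps back to $B$ by

$$(\operatorname{mid}v)_i=\tfrac12(v_i-v_{-i}).$$

A convex function on $B$ is *oriented* if it becomes submodular after changing the signs of some of its variables. It is *planar* if it depends on only two variables.

**Problem 1:** Given $f:B\to\mathbb R$ and $G:B^\sharp\to\mathbb R$,

$$\underset{x\in B}{\text{minimize}}\ f(x)+G(x^\sharp).\tag{P}$$

We write $F_c(x)=f(x)+cG(x^\sharp)$, so the objective is $F_1$.

**Assumptions:**

1) $f=f_1+\dots+f_m$, where each term is given either as oriented, with its own signs, or as planar, with its two variables.
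2) $G$ is monotone and submodular, $G(0)=0$, and $G(v)=G(v\vee0)$.
3) $G$ and each $|f_k|$ are at most $L$, and each $f_k$ is $L$-Lipschitz for $\|\cdot\|_\infty$. Oracles evaluate these functions at rational points to any requested accuracy.

Assumption 2 covers every penalty of [1] on the orthant. There $g$ is monotone and submodular on a lattice $(\mathcal M,\sqsubseteq)$, and

$$\eta(x\vee x')\sqsubseteq\eta(x)\sqcup\eta(x'),\qquad\eta(x\wedge x')\sqsubseteq\eta(x)\sqcap\eta(x').$$

These conditions make $g\circ\eta$ monotone and submodular. The map $v\mapsto(\max\{v_i,v_{-i},0\})_i$ satisfies them too. Composing the two gives a valid $G$ with $G(x^\sharp)=g(\eta(|x|))-g(\eta(0))$.

*Polynomial time* means time and oracle calls polynomial in $n$, $m$ and the encoding lengths of $B$, $L$ and the tolerance. We repeatedly use the following fact [12, Section 4.3]. A Lipschitz convex function that can be evaluated to any accuracy can be minimized over a rational polytope, within any tolerance, in time polynomial in the encoding lengths of the polytope, the Lipschitz constant and the tolerance.

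## III. Rounding on the doubled lattice

In this section we turn a random vector into points that depend only on its one-dimensional marginals, without increasing the average loss. All random vectors have finite support.

### A. Midquantiles

For a random vector $Y$ and $t\in[0,1)$, define the *quantile vector* $Q(t)$ by $Q_j(t)=\min\{a:\Pr(Y_j>a)\le t\}$. It is nonincreasing in $t$, and

$$\Pr(Y_j>Q_j(t))\le t<\Pr(Y_j\ge Q_j(t)).\tag{2}$$

For uniform $t$, the variable $Q_j(t)$ has the law of $Y_j$. The first lemma is classical [10], [13].

**Lemma 3.1:** Let $\Psi$ be submodular on a product of finite subsets of $\mathbb R$, and let $Y$ take values there. Then $\int_0^1\Psi(Q(t))\,dt\le\mathbb E\Psi(Y)$. The left side is a convex function of the marginal laws of $Y$.

*Proof:* Among the laws with the given marginals that minimize $\mathbb E\Psi$, choose one maximizing $\mathbb E(\sum_jY_j)^2$. Moving equal mass from two incomparable points to their join and meet preserves the marginals, does not increase the first quantity, and strictly increases the second. So the support is a chain, and the law is that of $Q(t)$. The optimal value of a linear minimization problem is convex in its right-hand side. ■

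For a random $X\in B$, we let $Q$ be the quantile vector of $X^\sharp$. The point $\operatorname{mid}Q(t)$ averages the upper and lower $t$-quantiles of each coordinate.

**Theorem 3.2:** If $h$ is planar and Lipschitz, then

$$\int_0^1h(\operatorname{mid}Q(t))\,dt\le\mathbb Eh(X).$$

*Proof:* Extend $h$ to a Lipschitz convex function on $\mathbb R^2$. By continuity, we may assume that $X$ is uniform on $r$ points $z_j=(x_j,y_j)$ with distinct abscissas and distinct ordinates. In terms of order statistics, the claim is

$$\sum_{j=1}^rh\Big(\frac{x_{(j)}+x_{(r+1-j)}}2,\frac{y_{(j)}+y_{(r+1-j)}}2\Big)\le\sum_{j=1}^rh(z_j).$$

We use induction, the cases $r\le1$ being trivial. Let $o$ be the center of the bounding rectangle, and let $E$ be the set of the two, three or four points on its boundary. We construct $|E|-2$ new points whose abscissas and ordinates are the non-extreme ones of $E$, such that

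$$2h(o)+\sum_{u\text{ new}}h(u)\le\sum_{z\in E}h(z).\tag{3}$$

The induction hypothesis, applied to the new points together with those outside $E$, then finishes the proof.

*Case 1: $|E|=2$.* The points are opposite corners, and (3) is convexity.

*Case 2: $|E|=3$.* Let $u$ be the coordinatewise median of $E$. We recall why $u\in\operatorname{conv}E$. Otherwise some $a,b$ satisfy $a(x-u_1)+b(y-u_2)>0$ at all three points, although each summand is positive at no more than one of them. Write $u=\sum_{z\in E}\lambda_zz$ as a convex combination. Then $o=\sum_{z\in E}\frac{1-\lambda_z}2z$ is also a convex combination, and (3) follows.

*Case 3: $|E|=4$.* Let $z_1,z_2,z_3,z_4$ be the leftmost, lowest, rightmost and highest points. Each is interior to its own side of the rectangle, so they form a convex quadrilateral. Their affine dependence $\sum\nu_jz_j=0$, $\sum\nu_j=0$ is unique up to scale, and we may take $\nu_1,\nu_3>0>\nu_2,\nu_4$. The quadrilateral contains $o$, because each corner triangle that it omits lies strictly on one side of a diagonal of the rectangle. Put

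$$u=(x_2,\min\{y_1,y_3\}),\qquad u'=(x_4,\max\{y_1,y_3\}),$$

so that $u+u'+2o=z_1+z_2+z_3+z_4$.

The points $u$ and $u'$ are the medians of $z_1,z_2,z_3$ and of $z_1,z_3,z_4$. They lie in these two triangles, hence on opposite closed sides of the diagonal $z_1z_3$. They also lie on opposite closed sides of $z_2z_4$, since that segment spans the height of the rectangle and its abscissas lie between $x_2$ and $x_4$.

Triangulate the quadrilateral along $z_1z_3$, and add up the barycentric coordinates of $u,u',o,o$. By uniqueness of the dependence, the total weights have the form $1+s\nu_j$. One of $z_2,z_4$ gets no weight from $o$, and it gets weight from at most one of $u,u'$. Its total is at most $1$, so $s\ge0$. The other diagonal likewise gives weights $1+s'\nu_j$ with $s'\le0$. With $D=\sum_j\nu_jh(z_j)$, convexity yields

$$h(u)+h(u')+2h(o)-\sum_{j=1}^4h(z_j)\le\min\{sD,s'D\}\le0.\quad■$$

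We also need to bound a planar term at joins and meets. The following definition adapts the description of sublattices by pairs of coordinates [2]. For a finite $K\subseteq B$, call $v\in B^\sharp$ *$K$-compatible* if for all $\sigma,\tau\in\Sigma$ some $x\in K$ has $x_\sigma\ge v_\sigma$ and $x_\tau\le v_\tau$.

**Lemma 3.3:** The $K$-compatible vectors form a sublattice. It contains $x^\sharp$ for all $x\in K$, and it contains $Q(t)$ whenever $X$ takes values in $K$. If $v$ is $K$-compatible and $h$ is planar, then $h(\operatorname{mid}v)\le\max_Kh$.

*Proof:* For a join, use the witness of the vector with the larger $\sigma$-coordinate. For a meet, use that of the vector with the smaller $\tau$-coordinate. The point $x$ is a witness for $x^\sharp$. By (2), $\Pr(X_\sigma\ge Q_\sigma(t))>\Pr(X_\tau>Q_\tau(t))$, which gives a witness for $Q(t)$.

Any linear functional of the two variables of $h$ can be written $ax_\sigma+bx_\tau$ with $a,b\ge0$. The witnesses $x,x'$ for the pairs $(\sigma,-\tau)$ and $(\tau,-\sigma)$ satisfy

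$$x_\sigma\ge v_\sigma,\quad x_\tau\ge-v_{-\tau},\quad x'_\tau\ge v_\tau,\quad x'_\sigma\ge-v_{-\sigma}.$$

So the functional is at least as large at $(x+x')/2$ as at $\operatorname{mid}v$. Hence, in these two variables, $\operatorname{mid}v$ lies in the convex hull of $K$. ■

### B. Rounding with approximate quantiles

Quantiles depend nonlinearly on the law of $X$, and a steep loss magnifies small errors in them. We therefore replace them by expectations of piecewise affine functions. The resulting error does not involve $L$.

Fix $N\ge3$ and $0<\xi\le1/(4N)$, and put $t_l=l/N$ and $\theta=1/N+4\xi$. Consider a chain $a^1\ge\dots\ge a^{N-1}$ of the form

$$a^l=\bigvee_{\sigma\in\Sigma}\ \bigwedge_{\tau\in\Sigma}(x^{l\sigma\tau})^\sharp,\qquad x^{l\sigma\tau}\in B.\tag{4}$$

We say that $X$ *fits* the chain if, for all $l$ and $\sigma$,

$$\Pr(X_\sigma\ge a^l_\sigma)>t_l-2\xi,\qquad\Pr(X_\sigma>a^l_\sigma)\le t_l+2\xi.$$

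For $1\le l\le N-2$, which is the range of all sums over $l$ below, define

$$\begin{aligned}c_l(v)&=(v\wedge a^l)\vee a^{l+1},\\T_l(x)&=\theta^{-1}\operatorname{mid}\big[c_l(x^\sharp)-(t_l-2\xi)a^l-(1-t_{l+1}-2\xi)a^{l+1}\big],\\B_l&=\{\operatorname{mid}v:a^{l+1}\le v\le a^l\}.\end{aligned}$$

The set $B_l$ is a sub-box of $B$. The $i$th coordinate of $T_l(x)$ is a continuous piecewise affine function of $x_i$ alone.

**Lemma 3.4:** Let $X$ fit the chain. Let $h\ge0$ be Lipschitz and either oriented or planar, with $h\le\Lambda$ at all the points $x^{l\sigma\tau}$. In the planar case, assume also that $h(X)\le\Lambda$ surely. Then $y^l=\mathbb ET_l(X)$ lies in $B_l$, and

$$\theta\sum_lh(y^l)\le\mathbb Eh(X)+16n^2N\xi\Lambda.$$

*Proof:* Since $X$ fits the chain,

$$Q(t)\ge a^l\ \text{ for }t\le t_l-2\xi,\qquad Q(t)\le a^l\ \text{ for }t\ge t_l+2\xi.\tag{5}$$

Let $J_l=[t_l-2\xi,t_{l+1}+2\xi]$, an interval of length $\theta$. By (5), $c_l(Q(t))$ equals $a^l$ to the left of $J_l$ and $a^{l+1}$ to its right. As $c_l$ acts coordinatewise, $\mathbb Ec_l(X^\sharp)=\int_0^1c_l(Q(t))\,dt$. Therefore

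$$y^l=\theta^{-1}\int_{J_l}\operatorname{mid}c_l(Q(t))\,dt\in B_l.$$

By Jensen's inequality, it suffices to bound $\sum_l\int_{J_l}h(\operatorname{mid}c_l(Q(t)))\,dt$.

Call the intervals $[t_l-2\xi,t_l+2\xi]$ *margins*. Each $J_l$ consists of two margins and a core between them. The cores are disjoint, and on the core of $J_l$ we have $c_l(Q(t))=Q(t)$ by (5).

*Case 1: $h$ is planar.* The cores contribute at most $\mathbb Eh(X)$, by Theorem 3.2 and $h\ge0$. Let $K$ consist of the support of $X$ and the points $x^{l\sigma\tau}$. By Lemma 3.3, every $c_l(Q(t))$ is $K$-compatible, so the margins contribute at most $8N\xi\Lambda$.

*Case 2: $h$ is oriented.* Changing signs only permutes $\Sigma$, so we may assume that $h$ is submodular. Define

$$\hat h(v)=\tfrac12h(v_1,\dots,v_n)+\tfrac12h(-v_{-1},\dots,-v_{-n}).$$

This function is nonnegative and submodular, with $\hat h(x^\sharp)=h(x)$ and $h(\operatorname{mid}v)\le\hat h(v)$. Its value at a join or a meet is at most the sum of its values at the arguments. So (4) gives $\hat h(a^l)\le4n^2\Lambda$.

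The margin around $t_l$ belongs to $J_{l-1}$ and $J_l$, when these are defined. On it, (5) gives $c_{l-1}(Q)=Q\vee a^l$ and $c_l(Q)=Q\wedge a^l$. The integrands there sum to at most $\hat h(Q(t))+\hat h(a^l)$. The total is thus at most $\int_0^1\hat h(Q(t))\,dt+4N\xi\cdot4n^2\Lambda$, and Lemma 3.1 completes the proof. ■

## IV. Polynomial time joint optimization

We first obtain an additive guarantee. Until Section IV-D, fix rationals $0<\varepsilon\le\Delta$ with $G\le\Delta$ on $B^\sharp$, and allow running times to depend polynomially on $\Delta/\varepsilon$. Set

$$N=\lceil10\Delta/\varepsilon\rceil,\qquad\xi=\frac{\varepsilon}{96(m+1)n^2N\Delta},\qquad\zeta=\frac{\xi}{4nN}.$$

### A. Normalization

Add an oriented term $f_0$, initially zero.

**Lemma 4.1:** For any rational box $B'\subseteq B$, one can compute in polynomial time vectors $\lambda_0,\dots,\lambda_m$ with sum zero such that

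$$\sum_k\min_{x\in B'}\big(f_k(x)+\langle\lambda_k,x\rangle\big)\ge\min_{B'}f-\varepsilon.$$

If $f_k$ is planar, then $\lambda_k$ is supported on its two variables.

*Proof:* For $k\ge1$, let $\lambda_k$ range over the vectors with the permitted support and entries in $[-L,L]$, and put $\lambda_0=-\sum_{k\ge1}\lambda_k$. By the minimax theorem, the maximum of the left side is

$$\min_{x^0,\dots,x^m\in B'}\ \sum_kf_k(x^k)+L\sum_{k\ge1}\|x^k-x^0\|_1,$$

where the $k$th norm is taken over the permitted support. By the Lipschitz bound, this equals $\min_{B'}f$. The left side is concave and Lipschitz in the multipliers, and is evaluated by convex minimization. It can therefore be maximized within $\varepsilon$. ■

Apply the lemma to $B$ and add $\langle\lambda_k,x\rangle$ to $f_k$. Then subtract from each term a rational lower bound within $\varepsilon/(m+1)$ of its minimum. This preserves the type of each term and changes $f$ by a constant. After enlarging $L$, we may assume

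$$f_k\ge0\ \text{ for all }k,\qquad\min_Bf\le2\varepsilon.$$

Then $\mathrm{OPT}:=\inf_BF_2\le4\Delta$.

Choose $p$, of polynomial magnitude, with $(m+1)L2^{-p}\le\varepsilon$. Rounding coordinates toward zero to multiples of $2^{-p}$ does not increase $G$. So the best grid point $x^*$ for $F_2$ satisfies

$$F_2(x^*)\le\mathrm{OPT}+\varepsilon,\qquad f(x^*)\le5\Delta.\tag{6}$$

### B. Searching with distributions

The algorithm keeps an incumbent $\hat x$ and a nonincreasing rational bound $U\ge F_1(\hat x)$. Approximately minimizing $f$ gives an initial $U\le4\Delta$.

It also keeps, for each $i$, a distribution $w_i$ on the grid values in the $i$th side of $B$, initially uniform. Let $W$ be a random vector with these marginals. A *cut* is a family of functions $d_i$ with values in $[-1,1]$, each piecewise constant on at most $4N$ intervals, such that

$$\sum_i\big(d_i(x^*_i)-\mathbb Ed_i(W_i)\big)\ge\zeta/2.\tag{7}$$

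Given such functions, we multiply $w_i(s)$ by $1+cd_i(s)$, where $c=\zeta/(4n)$, and renormalize.

**Lemma 4.2:** Starting from the uniform distributions, at most $16n^2(p+2)/\zeta^2$ successive updates can use cuts.

*Proof:* The potential $\sum_i\ln w_i(x^*_i)$ starts above $-n(p+2)$ and is never positive. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, each cut raises it by at least $c\zeta/2-nc^2=\zeta^2/(16n)$. ■

Each update adds $O(N)$ breakpoints to $w_i$ and one rational factor to each unnormalized weight. Thus the distributions can be stored, and their quantiles computed, in polynomial time.

### C. Finding a cut

**Lemma 4.3:** In polynomial time, one can update the incumbent and compute functions $d_i$ that form a cut unless the updated bound satisfies $U\le\mathrm{OPT}+8\varepsilon$.

*Proof:* Let $\alpha(t)$ be the quantile vector of $W^\sharp$.

*Step 1: the chain.* For $1\le l\le N-1$ and $\sigma,\tau\in\Sigma$, approximately minimize $f$ over the box

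$$\{x\in B:\ x_\sigma\ge\alpha_\sigma(t_l),\ x_\tau\le\alpha_\tau(t_l-\xi)\}.$$

We either find a point $x^{l\sigma\tau}$ in it with $f\le6\Delta$, or certify that it has no point with $f\le5\Delta$. In the second case $x^*$ lies outside the box, by (6). The function

$$\mathbf 1[x_\tau>\alpha_\tau(t_l-\xi)]-\mathbf 1[x_\sigma\ge\alpha_\sigma(t_l)]$$

is then nonnegative at $x^*$, and its mean at $W$ is at most $-\xi$ by (2). This gives a cut, and we stop.

If all the points are found, define $a^l$ by (4). Then

$$\alpha(t_l)\le a^l\le\alpha(t_l-\xi),\tag{8}$$

so $a^1\ge\dots\ge a^{N-1}$.

*Step 2: candidates and multipliers.* Let $H_l=\min_{B_l}f$, and let

$$b^l_\sigma=\max_{x\in B_l}x_\sigma=\tfrac12(a^l_\sigma-a^{l+1}_{-\sigma}).$$

Approximately minimize $f$ on each $B_l$ and update the incumbent. By monotonicity of $G$, we obtain

$$U\le H_l+G(b^l)+\varepsilon\quad\text{for all }l.\tag{9}$$

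Compute multipliers $\lambda^l_k$ for $B_l$ by Lemma 4.1, and put $u_k(x)=\theta\sum_l\langle\lambda^l_k,T_l(x)\rangle$. These functions are separable, and $\sum_ku_k=0$.

*Step 3: cells.* On the $i$th side of $B$, mark the endpoints and all the values $a^l_i$ and $-a^l_{-i}$. The *cells* of this side are the marked points and the open intervals between them. There are at most $4N$ cells on each side, and each $u_k$ is affine on the closure of any product of cells.

A *profile* $\mu$ consists of one probability vector on the cells of each side. Let $\omega$ be the profile of $W$, and let $e^*$ be that of $x^*$. Call $\mu$ *near* if $\|\mu-\omega\|_2\le\zeta$. In that case $\|\mu-\omega\|_1\le\xi$, so (2) and (8) give

$$\mu\{x_\sigma\ge a^l_\sigma\}>t_l-2\xi,\qquad\mu\{x_\sigma>a^l_\sigma\}\le t_l+\xi.\tag{10}$$

Say that $X$ *realizes* $\mu$ if each $X_i$ lies in the closure of a random cell with law $\mu_i$. Taking closures preserves the conditions $x_\sigma\ge a^l_\sigma$ and $x_\sigma\le a^l_\sigma$. Hence any $X$ realizing a near profile fits the chain.

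*Step 4: a convex relaxation.* We define one convex function for each term and one for the penalty.

- *Oriented terms.* For a tuple $C$ of cells, let $h_k(C)$ be the minimum of $f_k+u_k$ over the closure of their product. This is a convex problem. Order the cells of each side according to the signs of $f_k$. The join and meet of minimizers for $C$ and $C'$ are feasible for $C\vee C'$ and $C\wedge C'$. So $h_k$ is submodular, by the argument of [1, Theorem 3.3]. Let $V_k(\mu)$ be the integral in Lemma 3.1 for $h_k$ and the marginals $\mu$.

- *Planar terms.* For each pair of cells of the two variables, consider the closure of their product. We either certify that $f_k>5\Delta$ on it and discard the pair, or choose a representative point in it. The representative has $f_k\le6\Delta$, and its value of $f_k+u_k$ exceeds by at most $\varepsilon/(m+1)$ that of any point there with $f_k\le5\Delta$. Approximately minimizing $f_k+u_k+\rho\max\{0,f_k-5\Delta\}$ achieves this, for a large $\rho$ of polynomial encoding length. Introduce a probability vector $\pi_k$ on the retained pairs, whose marginals must agree with $\mu$. Let $V_k(\pi_k)$ be the mean of $f_k+u_k$ over the representatives.

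- *The penalty.* Let $Y_\sigma$ be the infimum of $x_\sigma$ over a random cell with law $\mu_{|\sigma|}$, and let $q(t)$ be the quantile vector of $Y$. Put $\Gamma(\mu)=\int_0^1G(q(t))\,dt$.

Let $V=\sum_kV_k+2\Gamma$ on the polytope of pairs $(\mu,\pi)$. By Lemma 3.1, $V$ is convex. Each integral is a sum over $O(nN)$ intervals whose endpoints are partial sums of $\mu$. Thus $V$ can be evaluated to any accuracy in polynomial time, and its Lipschitz constant has polynomial encoding length.

The pairs of cells containing $x^*$ are retained, by (6). Let $\pi^*$ consist of the point masses on them. Since $\sum_ku_k=0$,

$$V(e^*,\pi^*)\le F_2(x^*)+\varepsilon\le\mathrm{OPT}+2\varepsilon.\tag{11}$$

*Step 5: the relaxation is large at near profiles.* Let $\mu$ be near. Each $V_k$ equals $\mathbb E(f_k+u_k)(X^k)$ for some $X^k$ realizing $\mu$. For planar terms, $f_k(X^k)\le6\Delta$ surely. Lemma 3.4 with $\Lambda=6\Delta$ gives points $y^l_k\in B_l$ with

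$$V_k\ge\theta\sum_l\big(f_k(y^l_k)+\langle\lambda^l_k,y^l_k\rangle\big)-\frac{\varepsilon}{m+1}.$$

We sum over $k$, using Lemma 4.1, $H_l\ge0$ and $1/N\le\theta\le2/N$:

$$\sum_kV_k\ge\theta\sum_l(H_l-\varepsilon)-\varepsilon\ge\frac1N\sum_lH_l-3\varepsilon.\tag{12}$$

Next, (10) gives

$$\Pr(Y_\sigma\ge a^l_\sigma)>t_l-2\xi,\qquad\Pr(Y_\sigma\ge-a^{l+1}_{-\sigma})\ge1-t_{l+1}-\xi.$$

Let $j=\min\{l,N-1-l\}$. Both probabilities exceed $(j-1)/N$, so $q((j-1)/N)\ge b^l$. Each $j\ge1$ arises from at most two values of $l$. Since $G(q(t))$ is nonincreasing with values in $[0,\Delta]$, we get

$$\frac1N\sum_lG(b^l)\le2\Gamma(\mu)+\frac{2\Delta}N.\tag{13}$$

Combining (9), (12), (13) and $U\le4\Delta$ yields

$$V(\mu,\pi)\ge\Big(1-\frac2N\Big)(U-\varepsilon)-3\varepsilon-\frac{2\Delta}N\ge U-5\varepsilon.\tag{14}$$

*Step 6: projection.* Consider the convex function

$$\Phi(\mu,\pi)=\|\mu-\omega\|_2^2+\frac{3n}{\varepsilon}\max\{0,\ V(\mu,\pi)-U+6\varepsilon\},$$

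with a minimizer $(\mu^\circ,\pi^\circ)$. Strong convexity in $\mu$ gives

$$\Phi(\mu,\pi)\ge\Phi(\mu^\circ,\pi^\circ)+\|\mu-\mu^\circ\|_2^2.\tag{15}$$

Suppose that $U>\mathrm{OPT}+8\varepsilon$. By (11), $\Phi(e^*,\pi^*)=\|e^*-\omega\|_2^2\le2n$. By (14), $\Phi\ge3n$ at near profiles. Hence $\|\mu^\circ-\omega\|_2>\zeta$. Applying (15) at $(e^*,\pi^*)$ and expanding the squares gives

$$\langle\mu^\circ-\omega,\ e^*-\omega\rangle\ge\|\mu^\circ-\omega\|_2^2.$$

So the unit vector along $\mu^\circ-\omega$ has inner product greater than $\zeta$ with $e^*-\omega$.

By (15), approximately minimizing $\Phi$ determines $\mu^\circ$ to any accuracy. We can therefore compute a vector $d$, with entries in $[-1,1]$ and a fixed polynomial number of bits, such that $\langle d,e^*-\omega\rangle\ge\zeta/2$. Read as a family of functions on the cells, $d$ satisfies (7). If the computed difference $\mu^\circ-\omega$ is shorter than $\zeta/2$, the supposition was false, and we return $d=0$. ■

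**Proposition 4.4:** One can find $\hat x\in B$ with $F_1(\hat x)\le\inf_BF_2+8\varepsilon$ in time polynomial in the input size and $\Delta/\varepsilon$.

*Proof:* Alternate Lemma 4.3 with the weight update for more rounds than Lemma 4.2 allows. Some round fails to produce a cut, and from then on $U\le\mathrm{OPT}+8\varepsilon$. ■

### D. The main theorem

It remains to remove the dependence on $\Delta/\varepsilon$. We guess the scale of the penalty and pay part of the penalty in advance. That part is not doubled, and the saving absorbs the additive error.

**Theorem 4.5:** Under Assumptions 1–3, for every rational $\delta>0$, a deterministic polynomial time algorithm finds $\hat x\in B$ such that

$$f(\hat x)+G(\hat x^\sharp)\le f(x)+2G(x^\sharp)+\delta\quad\text{for all }x\in B.$$

*Proof:* Take a grid of step $2^{-p}\le\delta/(4mL)$. Let $e_\sigma$ be the unit vectors of $\mathbb R^\Sigma$, and put $\psi_\sigma(s)=G(se_\sigma)$ for $0\le s\le\max_Bx_\sigma$. For $\gamma>0$, bisection with approximate evaluations finds a grid value $r_\sigma(\gamma)$ at which $\psi_\sigma\le2\gamma$, such that $\psi_\sigma>\gamma$ at the next grid value, if that value is in range. Define

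$$B(\gamma)=\{x:x^\sharp\le r(\gamma)\}\subseteq B.$$

By submodularity and monotonicity, $G\le4n\gamma$ on $B(\gamma)^\sharp$.

Put $\gamma_0=\delta/(16n)$. The first candidate is a $\delta/4$-minimizer of $f$ on $B(\gamma_0)$. For the others, take every $\gamma=2^j\gamma_0\le2L$ with $j\ge1$, and every $\sigma$ for which $s=r_\sigma(\gamma/4)+2^{-p}$ is at most $r_\sigma(\gamma)$. Run Proposition 4.4 on $B(\gamma)$ with

$$G'(v)=G(v\vee se_\sigma)-\psi_\sigma(s),\qquad\Delta=4n\gamma,\qquad\varepsilon=\gamma/32.$$

The function $G'$ satisfies Assumption 2 and is at most $\Delta$. Since $\Delta/\varepsilon=128n$, each run takes polynomial time. Return a candidate whose value of $F_1$ is within $\delta/4$ of the best.

Fix $x\in B$ and round it toward zero to a grid point $z$, so that $F_2(z)\le F_2(x)+\delta/4$. It suffices to find a candidate with $F_1\le F_2(z)+\delta/2$. Let $\psi^*=\max_\sigma\psi_\sigma(\max\{z_\sigma,0\})$, and note that $z\in B(\gamma)$ whenever $\psi^*\le\gamma$.

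*Case 1: $\psi^*\le\gamma_0$.* The first candidate has $F_1\le f(z)+\delta/4+4n\gamma_0=f(z)+\delta/2$.

*Case 2: $\psi^*>\gamma_0$.* Choose $\gamma$ in the list with $\gamma/2<\psi^*\le\gamma$, and choose $\sigma$ attaining $\psi^*$. Since $\psi_\sigma(r_\sigma(\gamma/4))\le\gamma/2$, we have $s\le z_\sigma\le r_\sigma(\gamma)$. So this pair was tried. Moreover,

$$\psi_\sigma(s)>\gamma/4=8\varepsilon,\qquad G'(z^\sharp)=G(z^\sharp)-\psi_\sigma(s).$$

The resulting candidate $y$ satisfies

$$F_1(y)\le f(y)+G'(y^\sharp)+\psi_\sigma(s)\le f(z)+2G'(z^\sharp)+8\varepsilon+\psi_\sigma(s)\le F_2(z).\quad■$$

When the loss and the domain are as in [1], the same proof gives a better factor for every map $\eta$.

**Corollary 4.6:** Suppose also that $f$ is submodular and $B\subseteq\mathbb R^n_{\ge0}$. For $0<\beta\le1$, the factor $2$ in Theorem 4.5 can be replaced by $1+\beta$, in time polynomial also in $1/\beta$.

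*Proof:* Treat $f$ as a single term. Replace $\operatorname{mid}v$ by $(v_1,\dots,v_n)$ in the definitions of $T_l$ and $B_l$. The proof of Lemma 3.4 for submodular $h$ is unchanged, now with $\hat h(v)=h(v_1,\dots,v_n)$.

In Lemma 4.3 take $b^l=a^l$. Inequality (9) still holds because $x\ge0$. Now $q((l-1)/N)\ge b^l$, so the right side of (13) improves to $\Gamma+\Delta/N$. Using $\Gamma$ in place of $2\Gamma$, and $F_1$ in place of $F_2$, gives Proposition 4.4 with $\inf_BF_1$ on the right.

In Theorem 4.5, run this version with $G$ itself and $\varepsilon=\beta\gamma/16$. In Case 2 the error is $8\varepsilon\le\beta G(z^\sharp)$. ■

## V. Illustrative examples and lower bounds

### A. Examples

*Pairwise models with nonconvex penalties.* Theorem 4.5 applies to

$$\sum_{\{i,j\}}h_{ij}(x_i,x_j)+\sum_i\rho_i(|x_i|)+g(\operatorname{supp}x)$$

for any Lipschitz convex $h_{ij}$, any nondecreasing $\rho_i$ with $\rho_i(0)=0$, and any monotone submodular $g$ with $g(\varnothing)=0$. This includes $\ell_0$, $\ell_p^p$ with $0<p<1$, and capped $\ell_1$ penalties, as well as fixed charges with many levels.

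*A planar term that is not a sum of oriented terms.* Let $h(x,y)=\max\{0,2x+y,x+2y\}$. The pair $(\frac12,-1),(-1,\frac12)$ violates submodularity, and the pair $(1,0),(0,1)$ violates supermodularity. So $h$ is not oriented.

If $h$ is a sum of convex functions, each summand is affine on the three cones where $h$ is linear. By continuity, the differences of its three gradients are parallel to those of $h$. Each summand is therefore a multiple of $h$ plus an affine function, and at least one of them is not oriented.

*Constraints that are not sublattices.* For a support penalty, Theorem 4.5 also holds over any nonempty subset of $B$ defined by rational inequalities with two variables each. Let $v(x)$ be the total violation, a sum of planar terms. Hoffman's bound [14] and the usual size bounds for linear programs give a $\kappa$ of polynomial encoding length with the following property. If $x\in B$ and $v(x)<1/\kappa$, some feasible point supported in $\operatorname{supp}x$ lies within $\ell_\infty$ distance $\kappa v(x)$ of $x$.

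Apply the theorem, with $\delta\le1$, to $f+\kappa(2mL+2L+2)v$. Comparison with any feasible point shows that $v(\hat x)<1/\kappa$. A linear program then finds the nearest feasible point supported in $\operatorname{supp}\hat x$. Moving to it does not increase the penalized cost.

### B. Optimality

Say that an algorithm *achieves factor $c$* if it always returns $\hat x$ with $F_1(\hat x)\le\inf_BF_c+\delta$. The following bounds adapt known covering instances. Part (a) follows the construction of Goel, Karande, Tripathi and Wang [15].

**Theorem 5.1:**

(a) For fixed $c<2$, achieving factor $c$ with probability at least $1/2$ requires $2^{\Omega(n)}$ queries. This holds even for a convex submodular quadratic $f$ on $[-1,1]^n$ and a penalty $g(\operatorname{supp}x)$.

(b) Achieving factor $c$ for planar terms and the penalty $\|x\|_0$ gives a $(c+\delta)$-approximation for vertex cover.

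(c) If convex terms of three variables are allowed, achieving any constant factor is NP-hard.

*Proof:* (a) Let $n=2r$ and $f(x)=r\sum_{j\le r}(x_j-x_{r+j}-1)^2$. Fix $\beta\in(0,1)$ with $c(1+\beta)<2$. Let $R$ contain one index from each pair $\{j,r+j\}$, chosen uniformly and independently. The functions

$$g_0(S)=\min\{r,|S|\},\qquad g_R(S)=\min\big\{r,\ |S\setminus R|+\min\{|S\cap R|,(1+\beta)r/2\}\big\}$$

are monotone and submodular. For a fixed $S$ with $|S|\le r$, Hoeffding's inequality gives $\Pr(g_R(S)\ne g_0(S))\le e^{-\beta^2r/2}$. The same bound holds for larger $S$, by passing to a subset of size $r$.

Fix the random bits of an algorithm that makes $q$ queries, and run it on $g_0$. With probability at least $1-(q+1)e^{-\beta^2r/2}$, the function $g_R$ agrees with $g_0$ on all the queries and on the support of the output. The output on $g_R$ is then the same. It costs at least $r$, because its support either misses a pair or has at least $r$ elements. However, some point with support $R$ has $f=0$. Hence $\inf F_c+\delta\le c(1+\beta)r/2+\delta<r$ for fixed $\delta$ and large $r$.

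(b) For a graph on $n$ vertices, let $f(x)=n\sum_{\{i,j\}}\max\{0,1-x_i-x_j\}$ on $[0,1]^n$, summing over the edges. The indicator vector of a cover has $f=0$. If $\operatorname{supp}\hat x$ is not a cover, then $F_1(\hat x)\ge n$, and we take all the vertices instead. In either case we get a cover of size at most $F_1(\hat x)$.

(c) Take a set cover instance with $r$ sets. Give each set a variable $x_j\in[0,1]$, charged one unit when nonzero. For an element lying in the sets $j_1,\dots,j_q$, introduce uncharged variables $s_1,\dots,s_q\in[0,1]$, put $s_0=0$, and add the terms

$$r(1-s_q)+r\sum_{a=1}^q\max\{0,s_a-s_{a-1}-x_{j_a}\}.$$

These terms can all vanish when $x$ is the indicator vector of a cover. They sum to at least $r$ when the support of $x$ leaves the element uncovered. As in (b), factor $c$ gives a $(c+\delta)$-approximation for set cover, which is NP-hard for every constant [16]. ■

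Approximating vertex cover within any constant below two is NP-hard under the Unique Games Conjecture [17], and unconditionally according to the recent preprint [18]. Part (a) needs neither result.

The dependence on $1/\beta$ in Corollary 4.6 is also necessary. On $[0,1]$, let $f(x)=-x$. Let the penalty equal $x$, except on one unknown interval $[3j\beta,3(j+1)\beta)\subseteq[0,1]$, where it equals $3j\beta$. Then $\inf F_{1+\beta}\le-2\beta$, while $F_1=0$ outside that interval. With $\delta=\beta$ the output must lie in the interval, and finding it takes $\Omega(1/\beta)$ queries.

## VI. Conclusion

We extended the framework of [1] to variables of either sign, to losses with arbitrary convex pairwise terms, and to all monotone submodular penalties on positive and negative parts. For this class, the best factor on the penalty achievable in polynomial time is exactly two, with no factor lost on the loss. The midquantile inequality handles every convex term of two variables, and Theorem 5.1 shows that terms of three variables are out of reach unless P = NP.

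The algorithm nests several convex programs, and we make no claim that it is practical. A faster method for explicit piecewise linear terms remains open.
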